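# A priori Traveling Salesperson Problems for a double integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double integrator with bounded speed and acceleration must visit $n$ independent uniform points in the unit cube of $\mathbb R^d$, $d\ge2$. How much time is lost if the visiting order is fixed before the points are seen? We allow any Borel order of the cube and let the vehicle run through it $k$ times, choosing its trajectory and the lap of each target with full knowledge of the points. For fixed $k$, the best order for a given $n$ has expected tour time $\Theta(n^{1-1/\gamma})$, where $\gamma=2d-1+\min\{1,(d-1)/k\}$. In the plane this is $\Theta(n^{(2k+1)/(3k+1)})$. Thus no fixed number of laps attains the unconstrained optimum, and with fewer than $d$ laps it is optimal, up to a constant factor, to stop at every target. In contrast, two different orders chosen for $n$, with one lap each, come within a constant factor of the unconstrained optimum. We also obtain sharp growth rates for batch policies in the dynamic problem and for the Dubins vehicle.

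## I. Introduction

An *a priori* solution of the Traveling Salesperson Problem (TSP) orders all possible target locations in advance and visits the targets that appear in that order [2]. For the Euclidean TSP this costs little. The order given by a space-filling curve yields a tour of length $O(n^{1-1/d})$ through any $n$ points of the unit cube [3], which is optimal up to a constant for uniform random points [4]. Even on the worst planar instances the loss is at most logarithmic, although some loss is unavoidable [3], [5]. This paper asks what an a priori order costs when the vehicle has inertia.

Savla, Bullo and Frazzoli [1] introduced the TSP for a double integrator (DITSP) and gave two kinds of strategy. Their STOP-GO-STOP strategy halts at each target and takes time $O(n^{1-1/(2d)})$. Their recursive algorithms, which build on [6], keep the vehicle moving and sweep the region in logarithmically many phases. For uniform targets and $d=2,3$ these attain the optimal time $\Theta(n^{1-1/(2d-1)})$. Optimal growth rates have since been found for broad classes of dynamics [7], [8], with the visiting order chosen freely.

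The closest precursor of our setting is [9], where a planar Dubins vehicle repeats one sweep and comes within a power of $\log n$ of the optimum. It is also known that the optimal *Euclidean* order can be poor for vehicles with dynamics [10], [11]. We know of no earlier lower bound for these vehicles that separates every a priori order from the optimum on random targets.

The question matters when a patrol sequence has to be agreed before the requests arrive. A vehicle on such a patrol may leave an awkward target for a later lap, so we allow $k$ laps. Throughout, put
$$g_k=2d-1+\frac{d-1}{k},\qquad \gamma_k=\min\{2d,\,g_k\}.$$

We make three contributions, all for uniform targets in the unit cube, $d\ge2$, and Borel orders.

First, for fixed $k$ the best order for a given $n$ has expected tour time $\Theta(n^{1-1/\gamma_k})$. The two exponents of [1] are therefore the ends of one sequence. The STOP-GO-STOP exponent is optimal exactly when $k<d$, and the unconstrained exponent is approached only as $k\to\infty$. The gain for $k\ge d$ requires knowledge of $n$: for a fixed order and fixed $k$, the expected time is never $o(n^{1-1/(2d)})$.

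Second, we determine what suffices for a constant-factor approximation of the DITSP. With one order, $\Omega(\log n/\log\log n)$ laps are necessary and $O(\log n)$ suffice. With two orders chosen for $n$, one lap of each suffices. The latter algorithm needs no recursion. It applies the two-choice principle [12] in the form of cuckoo hashing with a stash [13], [14].

Third, we find the corresponding rates for batch policies in the Dynamic Traveling Repairperson Problem (DTRP) of [15], and for the Dubins vehicle.

The optimal expected tour times in the plane are as follows. The first row and the single-integrator column were known.

| Visiting order | Single integrator | Double integrator | Dubins vehicle |
|---|---|---|---|
| Unconstrained | $\Theta(n^{1/2})$ | $\Theta(n^{2/3})$ | $\Theta(n^{2/3})$ |
| One order, one lap | $\Theta(n^{1/2})$ | $\Theta(n^{3/4})$ | $\Theta(n^{3/4}\log^{1/4}n)$ |
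| One order, fixed $k\ge2$ laps | $\Theta(n^{1/2})$ | $\Theta(n^{\frac{2k+1}{3k+1}})$ | $\Theta(n^{\frac{2k+1}{3k+1}})$ |
| Two orders, one lap each | $\Theta(n^{1/2})$ | $\Theta(n^{2/3})$ | $\Theta(n^{2/3})$ |

The new exponents come from a birthday effect. Some $2k+1$ targets are nearly level along the direction of travel, and one lap must take three of them. That lap has to slow down or turn around. The main work is to add up these delays for an arbitrary order, when the laps may use different speeds at different scales.

## II. Setup and basic bounds

Let $d\ge2$ and $\mathcal Q=[0,1)^d$. A trajectory is *feasible* if
$$\|\ddot p(t)\|\le r_{\rm ctr},\qquad \|\dot p(t)\|\le r_{\rm vel}.$$
It may leave $\mathcal Q$. A linear change of time shows that the two bounds affect tour times only by constant factors, so we set both to $1$.

An *order* is a strict total order $\prec$ on $\mathcal Q$ that is a Borel subset of $\mathcal Q\times\mathcal Q$. Given orders $\prec_1,\dots,\prec_k$, a *tour* of a finite set $P$ splits $P$ into $k$ possibly empty *laps*. It follows a closed feasible trajectory that serves the laps in turn, visiting the targets of lap $i$ in the order $\prec_i$. Both the splitting and the trajectory may depend on $P$.

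Let $T(P;\prec_1,\dots,\prec_k)$ be the infimal duration of a tour, and write $T_k(P,\prec)$ when all $k$ orders equal $\prec$. Without order constraints the infimum is $\operatorname{DITSP}(P)$.

We write $P_n$ for $n$ independent uniform points and $\Pi_n$ for a Poisson process of intensity $n$ in $\mathcal Q$. The volume of $S$ is $|S|$. Positive constants $c,C$ depend only on $d$ and the vehicle, and $K$ denotes a bound of the form $(2k)^C$. All three may change from line to line. When $k$ is fixed, constants in $O,\Omega,\Theta$ may depend on it.

We use the Mecke formula [16]: the expected sum of a function over $j$-tuples of distinct points of $\Pi_n$ is $n^j$ times the integral of its expectation with the tuple added to $\Pi_n$.

We need one property of orders. The function $\operatorname{rk}(x)=|\{y:y\prec x\}|$ is nondecreasing along $\prec$. For uniform $x$ its $j$th moment is $1/(j+1)$, by symmetry among $j+1$ independent points, so it is uniformly distributed. Thresholds on $\operatorname{rk}$ therefore cut any Borel set into *consecutive* parts of prescribed volumes, each part wholly preceding the next.

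**Lemma II.1** *(Detours and concentration).* For any orders $\prec_1,\dots,\prec_k$, the tour time satisfies $T(P)\le T(P\cup\{q\})\le T(P)+C$. Consequently
$$|\operatorname E T(P_n)-\operatorname E T(\Pi_n)|\le C\sqrt n,\qquad \Pr\big[|T(P_n)-\operatorname E T(P_n)|>t\big]\le 2e^{-ct^2/n}.$$

*Proof.* Two states with positions in a fixed bounded set can be joined in bounded time: brake, move from rest to rest, and accelerate. Put $q$ at its place in the first lap. On serving its cyclic predecessor, make a detour through $q$ and return to the same state. This proves the first claim. The second follows by coupling the two samples, and the third is the bounded differences inequality [17]. ∎

All our tour-time exponents exceed $1/2$. We may therefore work with $\Pi_n$, and the growth rates obtained for expectations also hold with high probability.

**Lemma II.2** *(STOP-GO-STOP along a space-filling curve).* There is an order such that $T_1(P,\prec)\le Cn^{1-1/(2d)}$ for every $n$ and every set $P\subset\mathcal Q$ of $n$ points.

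*Proof.* We combine the strategies of [1] and [3]. Take a $1/d$-Hölder map of $[0,1]$ onto the closed cube, and order points by their smallest preimages. Let $t_1<\dots<t_n$ be these preimages for $P$. A rest-to-rest move of length $\delta\le\sqrt d$ takes time at most $C\sqrt\delta$. The tour thus takes at most $C+C\sum_i(t_{i+1}-t_i)^{1/(2d)}$, and concavity gives the claim. ∎

The next bound is known [1], [7]. We include the covering argument of [18] so that it is available for every $d$.

**Lemma II.3** *(Unconstrained lower bound).* $\operatorname E\operatorname{DITSP}(P_n)\in\Omega(n^{1-1/(2d-1)})$.

*Proof.* Feasible trajectories of unit duration that meet $\mathcal Q$ have a $\delta$-net of size $\exp(C\delta^{-1/2})$ in the uniform norm [19]. Take $\delta=n^{-2/(2d-1)}$. The $\delta$-neighborhood of one trajectory contains at most $Cn\delta^{d-1}=C\delta^{-1/2}$ targets in expectation. By Chernoff's inequality and a union bound, with high probability no trajectory visits more than $C\delta^{-1/2}=Cn^{1/(2d-1)}$ targets in unit time. ∎

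## III. The stochastic a priori DITSP

### A. Lower bounds

**Theorem III.1** *(Lower bound for $k$ laps).* For all $n,k\ge1$ and every order $\prec$,
$$\operatorname E T_k(P_n,\prec)\ \ge\ (2k)^{-C}\,n^{1-1/\gamma_k}-C\sqrt n .$$

The proof uses three lemmas. Set $\theta=c/k\le1/4$, with $c$ so small that a uniformly random unit vector $e$ satisfies $\Pr[|e\cdot v|<2\theta]\le1/(2k)$ for every unit vector $v$.

A *level* is a number $s\in\{1,\frac12,\frac14,\dots\}$. An *arc* is a feasible trajectory on a bounded time interval $J$. It is *$s$-short* if its length is at most $s^2$. It is *$s$-fast* if there is a vector $v$ with $\|v\|\ge s$ and $\|\dot p(t)-v\|\le\theta\|v\|$ throughout $J$. Define
$$W_s(J)=\int_J\min\Big\{\frac{\|\dot p\|}{s},\frac{s}{\|\dot p\|}\Big\}\,dt .$$
Summing two geometric series gives
$$\sum_s W_s(J)\le4|J|.\tag{1}$$
This inequality lets us add delays from all levels without a logarithmic loss.

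**Lemma III.2** *(Short or fast).* If $W_s(J)<\theta s/2$, the arc on $J$ is $s$-short or $s$-fast.

*Proof.* If the speed never exceeds $s$, the length is $sW_s(J)\le s^2$. Otherwise take $v=\dot p(t_0)$ with $\|v\|>s$. For $|t-t_0|\le\theta\|v\|$ the speed lies in $[\|v\|/2,2\|v\|]$, so the integrand is at least $s/(2\|v\|)$. Hence $J$ extends less than $\theta\|v\|$ on either side of $t_0$. The acceleration bound shows that the arc is $s$-fast. ∎

**Lemma III.3** *(Fast arcs miss a target).* There is a number $A$, with $\max\{4^d,10^4\}\le A\le K$, for which the following holds. Let $S\subset\mathcal Q$ be a Borel subset of a cube of side $s^2$, and suppose that $N=n|S|$ satisfies
$$N\ge A,\qquad N^{g_k}\ge Ans^{2d}.$$
Then $\Pi_n\cap S$ can be covered by $k$ $s$-fast arcs with probability at most $1/(4k)$.

*Proof.* Call a fast arc *adapted* to a unit vector $e$ if its vector $v$ satisfies $|e\cdot v|\ge2\theta\|v\|$. Any $k$ fast arcs are simultaneously adapted to at least half of all directions. By Fubini's theorem, it suffices to fix $e$ and bound by $1/(8k)$ the probability of a cover by $k$ adapted arcs.

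On an adapted arc, $e\cdot\dot p$ has constant sign, $|e\cdot\dot p|\ge\theta\|v\|$ and $\|\dot p\|\le2\|v\|$. Suppose it passes through $q_1,q_2,q_3$ at times $t_1,t_2,t_3$, with $x_i=e\cdot q_i$ increasing. Linear interpolation between $t_1$ and $t_3$ has error at most $|t_2-t_1||t_3-t_2|/2$ at $t_2$. Therefore
$$\|q_i-q_j\|\le\frac{2|x_i-x_j|}{\theta},\qquad \operatorname{dist}(q_2,[q_1,q_3])\le\frac{(x_2-x_1)(x_3-x_2)}{2\theta^2s^2}.\tag{2}$$

Put $r=2k+1$, $b=4r^3$ and $M=\lceil N^{1+1/(2k)}/b\rceil$. We require $A\ge b^2$, so that $b\le M\le2N^{1+1/(2k)}/b$. Cut $S$ by hyperplanes normal to $e$ into $M$ slices of equal volume. At least half of them are *thin*, meaning of thickness at most $h=2\sqrt d\,s^2/M$.

The slice counts are independent Poisson variables of mean $\epsilon=N/M$. A Poisson variable of mean $r$ is at least $r$ with probability at least $1/2$. By thinning, each count is thus at least $r$ with probability at least $\frac12\min\{1,\epsilon/r\}^r$. Moreover
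$$M(\epsilon/r)^r\ge\frac1r\Big(\frac b{2r}\Big)^{2k}\ge\frac{b^2}{4r^3}=b .$$
So some thin slice has at least $r$ targets, except with probability at most $e^{-b/4}\le1/(16k)$.

Condition on the counts, take the first such slice, and select $r$ of its targets at random. They are independent and uniform in a set of volume $N/(nM)$. In a cover by $k$ adapted arcs, three of them lie on one arc. Given the outer two, (2) confines the middle one to a set of volume at most $Kh(h/s)^{2d-2}$, where we used $h^2/s^2\le Ch$. A union bound over at most $r^3$ ordered triples bounds the conditional probability of a cover by
$$K\,h^{2d-1}s^{2-2d}\,\frac{nM}{N}\le K\frac{ns^{2d}}{NM^{2d-2}}\le K\frac{ns^{2d}}{N^{g_k}}\le\frac KA .$$
The last $K$ does not depend on $A$. Choose $A$ to make the ratio at most $1/(16k)$. ∎

Now consider a tour of duration $T$ with $k$ laps of $\prec$. Parametrize each lap by arclength, from its first target to its last. Its *pieces of level $s$* are the parts with arclength in $[js^2,(j+1)s^2)$, $j\ge0$. A target belongs to the piece in which it is served. There are at most $T+k$ pieces of level $1$, and each piece splits into at most four *children* at the next level.

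A *group of level $s$* consists of $k+1$ pieces of that level from one lap, each containing a target, at mutual distances greater than $(1+2\sqrt d)s^2$. Its *range* is the closed interval of $\prec$ between its first and last targets.

**Lemma III.4** *(Separated groups).* Mark finitely many pieces, each containing a target, and let $D_s$ be the number marked at level $s$. One can form groups of marked pieces, $G_s$ of them at level $s$, so that groups of the same level and lap have disjoint ranges and
$$\sum_s sD_s\le K\Big(T+1+\sum_s sG_s\Big).$$

*Proof.* Let $L=\lceil5+6\sqrt d\rceil$. In each lap, divide the marked pieces of level $s$ into successive blocks of $L(k+1)$, dropping an incomplete last block. This gives at least $D_s/(L(k+1))-k$ blocks, which span nonoverlapping time intervals $J$. At most $2W_s/(\theta s)$ of them have $W_s(J)\ge\theta s/2$, where $W_s$ refers to the whole tour.

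The arc of any other block is too long to be $s$-short, so it is $s$-fast. On such an arc each chord is at least $(1-\theta)/(1+\theta)\ge1/3$ times the corresponding arclength. Taking every $L$th piece of the block therefore gives a group. The ranges within a lap are disjoint because the lap follows $\prec$. We obtain
$$sD_s\le L(k+1)\big(sG_s+2W_s/\theta+ks\big).$$
Sum over $s$ and apply (1). ∎

*Proof of Theorem III.1.* We use a tour of one sample to locate obstacles for every tour of a second sample. We may assume $n\ge64$. Put $t=\operatorname E T_k(\Pi_n,\prec)$ and $\tau=n^{-1/\gamma_k}$. By Lemma II.1, it suffices to prove $n\tau\le K(t+1)$.

*Step 1: cells.* Use only levels $s\ge\tau$, and set $N_s=As/\tau$. Cut each half-open dyadic cube of side $s^2$ into consecutive *cells* of volume $N_s/n$, the last of which may be smaller. We have
$$N_s\ge A,\qquad N_s^{g_k}\ge N_s^{\gamma_k}\ge Ans^{2d},$$
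so Lemma III.3 applies to every cell of full volume. At the smallest level, $s<2\tau$ and $ns^{2d}\le4^d\le N_s$. There each cube is a single cell.

*Step 2: a reference tour.* From a sample of $\Pi_n$, delete every target that lies, at some level $s$, in a cell with more than $2N_s$ targets. By the Mecke formula and Chebyshev's inequality, the expected number deleted is at most $n\sum_s4/N_s\le8n/A$.

More than $n/4$ targets are thus deleted with probability at most $32/A$. The sample has fewer than $3n/4$ targets with probability at most $1/4$, and tour time above $2t$ with probability at most $1/2$. These probabilities sum to less than one. We can therefore fix a deterministic set of at least $n/2$ targets, with at most $2N_s$ in each cell of level $s$, and a tour of it of duration $T'\le2t+1$.

Mark a piece of this tour if its targets meet at least three cells of one cube of its level. A middle one of these cells has full volume and lies, in the order, between two targets of the piece. Associate that cell with the piece.

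A piece meets at most $2^d$ cubes of its level, so an unmarked piece has at most $2^{d+2}N_s$ targets. No piece of the smallest level is marked. Hence every target lies in an unmarked piece that has level $1$ or is a child of a marked piece. It follows that
$$\frac n2\le 2^{d+2}\frac A\tau\Big(T'+k+2\sum_s sD_s\Big).$$
Lemma III.4 now supplies deterministic groups with
$$n\tau\le K\Big(t+1+\sum_s sG_s\Big).\tag{3}$$

*Step 3: a new sample.* The $k+1$ cells associated with a group of level $s$ lie in its range and have mutual distances greater than $s^2$. Draw a new sample $\Pi_n$. Call the group *blocked* if in none of these cells can the new targets be covered by $k$ $s$-fast arcs. By Lemma III.3, this has probability at least $1-(k+1)/(4k)\ge1/2$.

Take any tour of the new sample, of duration $T$, and a blocked group. Let $J_i$ be the smallest time interval in which lap $i$ serves its targets in the range of the group. Suppose that $W_s(J_i)<\theta s/2$ for all $i$. Then each of these at most $k$ arcs is short or fast. A short arc meets at most one of the $k+1$ cells, so some cell meets no short arc. Its targets are covered by the fast arcs, a contradiction.

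Thus $W_s(J_i)\ge\theta s/2$ for some $i$. The groups of level $s$ form $k$ families with disjoint ranges, and within a family all the intervals $J_i$ are disjoint. If $B_s$ groups are blocked, then $\theta sB_s/2\le kW_s$, with $W_s$ taken over the new tour. By (1),
$$\sum_s sB_s\le 8kT/\theta .$$
Take the infimum over tours and then expectations. This gives $\sum_s sG_s\le16kt/\theta$, which together with (3) completes the proof. ∎

The same groups give a stronger conclusion when the order cannot be tuned to $n$.

**Theorem III.5** *(Orders independent of $n$).* For every fixed order $\prec$ and fixed $k$,
$$\limsup_{n\to\infty}\frac{\operatorname E T_k(P_n,\prec)}{n^{1-1/(2d)}}>0 .$$

*Proof.* Put $\beta=1-1/(2d)$ and $t(n)=\operatorname E T_k(\Pi_n,\prec)$. A *hop* joins two successive targets of a lap. Let $F(P)$ be the minimum, over splittings of $P$ into $k$ laps, of the sum of the square roots of the hop lengths. Let $\varphi(n)=\operatorname E F(\Pi_n)$.

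In expectation, at least $cn$ targets have no other target within distance $n^{-1/d}$. All but at most $k$ targets end a hop, so $\varphi(n)\in\Omega(n^\beta)$.

Fix an integer $M\ge2$, a finite set $P$, and a tour of duration $T$. Mark the pieces with at least $M$ targets; there are finitely many. The maximal unmarked pieces partition the laps. Such a piece of level $s$ is divided by its targets into at most $M$ parts, and the square roots of their lengths sum to at most $s\sqrt M$. Subadditivity of the square root and Lemma III.4 give
$$F(P)\le\sqrt M\Big(T+k+2\sum_s sD_s\Big)\le K\sqrt M\Big(T+1+\sum_s sG_s\Big).\tag{4}$$

Form $P^*$ by retaining each target independently with probability $1/M$. With probability at least $2^{-k-1}$, all pieces of a given group retain a target. In that case any splitting of $P^*$ puts two targets from different pieces in one lap. The hops between them lie in the range of the group and have total length greater than $s^2$.

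Give a hop of length $\delta$ the weight $\min\{\delta/s,s\}$ at level $s$. The hops just found have total weight at least $s$. The weights of one hop over all levels sum to at most $4\sqrt\delta$, and it lies in at most $k$ ranges per level. Hence $\sum_s sG_s\le2^{k+3}k\operatorname E F(P^*)$.

Substitute this in (4), minimize over tours, and average over $P=\Pi_n$. We get
$$\varphi(n)\le C_k\sqrt M\,\big(\varphi(n/M)+t(n)+1\big),$$
with $C_k$ independent of $M$. Since $\beta>1/2$, we can fix $M$ with $C_kM^{1/2-\beta}\le1/2$. If $t(n)=o(n^\beta)$, then $y_j=\varphi(M^j)/M^{j\beta}$ satisfies $y_j\le y_{j-1}/2+o(1)$. Thus $y_j\to0$, contradicting $\varphi(n)\in\Omega(n^\beta)$. ∎

### B. Constructive upper bounds

#### 1) Tubes and strings

For an integer $m$, put $w=1/m$ and $h=\sqrt w$. Partition $\mathcal Q$ into $m^{d-1}$ *tubes*, each the product of $[0,1)$ with a cube of side $w$. The *tube order* takes the tubes in a fixed sequence and orders each one lexicographically, starting with the first coordinate.

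A finite subset of a tube is a *string* if its successive gaps $a_i$ in the first coordinate, measured in units of $h$, satisfy
$$a_i\ge h,\qquad a_ia_{i+1}\ge1 .$$
Every subset of a string is a string.

**Lemma III.6** *(Serving a string).* Suppose a string lies in a subtube of side $\eta w$, where $0<\eta\le1$. Then it lies on the graph of a $C^1$, piecewise cubic function $f:[0,1]\to\mathbb R^{d-1}$ with $\|f'\|,\|f''\|\le C\eta$. In particular, a sequence of strings can be served in time $C$ per string.

*Proof.* The chord across a gap $a$ has slope at most $\sqrt d\,\eta h/a\le\sqrt d\,\eta$. Call a gap *small* if $a<1$. Two small gaps are never adjacent. At both ends of a small gap, prescribe the slope of its chord. At all other targets prescribe slope zero.

Use the chord across each small gap, and the cubic Hermite interpolant across each gap $a\ge1$. In the latter case any adjacent small gap is at least $1/a$. The two prescribed slopes and the chord slope are then all at most $\sqrt d\,\eta\min\{1,ah\}$. The interval has length $ah$, so both derivatives are at most $C\eta$. Extend $f$ affinely at the ends.

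The vehicle follows the graph with a small constant velocity in the first coordinate. It reaches the next graph in bounded time, as in Lemma II.1. ∎

#### 2) A fixed number of laps: the Cluster-Splitting Algorithm

In units of $h$, the first coordinates of the targets of $\Pi_n$ in a tube form a Poisson process on $[0,1/h)$ of intensity $\epsilon=nh^{2d-1}$. A *cluster* is a maximal run of these points with successive gaps less than $1$.

Let $k\ge2$. For a cluster $\xi_1<\dots<\xi_j$ with $k<j\le2k$, define
$$R=\max_{1\le i\le j-k}\frac1{\xi_{i+k}-\xi_i}.$$
The algorithm sets aside a cluster of size $j$ in each of the following cases:

(i) $j>2k$;

(ii) $k<j\le2k$ and $R>1/h$;

(iii) $k<j\le2k$ and another cluster, of size at least $2k+1-j$, comes within distance $R$.

A remaining cluster with $j\le k$ gives one target to each of the *last* $j$ laps. A remaining cluster with $j>k$ gives $\xi_i$, and $\xi_{i+k}$ if present, to lap $i$ for $1\le i\le k$.

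For $k=1$, set aside every point that belongs to a pair at distance less than $h$, or to a triple whose successive differences have product less than $1$.

**Lemma III.7** *(Targets set aside).* In each tube, every lap receives a string. For fixed $k$, the expected number of targets set aside per tube is $O(1)$, provided that
$$\epsilon^{2k+1}\le h\quad(k\ge2),\qquad\qquad \epsilon^3\log(e/h)\le h\quad(k=1).$$

*Proof.* Let $k\ge2$. A gap less than $1$ within a lap must be $\xi_{i+k}-\xi_i$ for a cluster of size $j>k$, with lap index $i\le j-k$. This gap is at least $1/R\ge h$. Any other cluster within distance $R$ has at most $2k-j$ points, so it uses only laps with index greater than $j-k$. The adjacent gaps in lap $i$ are therefore at least $R$. This proves the string property.

Call an increasing tuple a *chain* if its successive differences are less than $1$. Each point set aside under (i) belongs to a chain of $2k+1$ points. The expected number of these chains is at most $\epsilon^{2k+1}/h\le1$.

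A cluster in (ii) contains $k+1$ points in an interval of length $h$. The expected number of such tuples is at most $\epsilon^{k+1}h^{k-1}\le1$.

A cluster in (iii) gives a chain of $j$ points and a disjoint chain of $2k+1-j$ points, whose first points are within distance $R+2k$. By the Mecke formula, the expected number of such pairs is at most
$$\frac{\epsilon^{2k+1}}h\int_{[0,1]^{j-1}}2\Big(2k+\sum_{i=1}^{j-k}\frac1{a_i+\dots+a_{i+k-1}}\Big)\,da .$$
The integral is finite because $k\ge2$. Each cluster in (ii) or (iii) has at most $2k$ points, which proves the bound.

For $k=1$, the remaining points form a string by construction. The expected numbers of offending pairs and triples are at most $\epsilon^2$ and $\epsilon^3h^{-1}(1+2\log(1/h))$, respectively. ∎

**Theorem III.8** *(Upper bound for $k$ laps).* For fixed $k$ there are orders $\prec_n$ with $\operatorname E T_k(P_n,\prec_n)\in O(n^{1-1/\gamma_k})$.

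*Proof.* For $k<d$, use Lemma II.2. For any $k\ge2$, take the tube order with $m=\lceil n^{(2k+1)/(kg_k)}\rceil$. Then
$$\epsilon^{2k+1}/h=n^{2k+1}m^{-kg_k}\le1 .$$
Serve the strings by Lemma III.6, and insert the targets set aside by Lemma II.1. The expected time is $O(m^{d-1})=O(n^{1-1/g_k})$. Finally, $g_k=\gamma_k$ for $k\ge d$. ∎

**Remark III.9.** Theorems III.1 and III.8 give, for all fixed $d\ge2$ and $k\ge1$,
$$\inf_\prec\operatorname E T_k(P_n,\prec)\in\Theta\big(n^{1-1/\gamma_k}\big).$$

#### 3) A growing number of laps: recursion inside a tube

We next run the recursion of [1], [6], but stop it early enough that all phases respect one tube order. The leftover counts obey a recursion of the type studied in [20].

**Theorem III.10** *(Laps needed for a constant factor).* There are orders $\prec_n$ and integers $k(n)\in O(\log n)$ such that
$$\operatorname E T_{k(n)}(P_n,\prec_n)\in O(n^{1-1/(2d-1)}).$$
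Conversely, this bound forces $k(n)\in\Omega(\log n/\log\log n)$.

*Proof.* We have $1/(2d-1)-1/\gamma_k\ge c/k$. Under the stated bound, Theorem III.1 gives $n^{c/k}\in O((2k)^C)$. Hence $k\log(2k)\in\Omega(\log n)$, which proves the converse.

For the construction, let $h_0$ be the largest power of $1/2$ with $nh_0^{2d-1}\le1$, and put $h_j=2^jh_0$. A *$j$-tube* has side $h_j^2$ and is cut into boxes of length $h_j$, called *$j$-beads*. A $j$-bead consists of $\nu=2^{2d-1}$ beads of index $j-1$. Let $\ell$ be the least integer with $4^{(d-1)\ell}\ge\log n$. For large $n$ we have $h_\ell\le1$, and we use the order of the $\ell$-tubes.

In phase $j=0,\dots,\ell$, remove $\nu$ targets from each $j$-bead, or all of them if fewer remain. Treating even and odd beads separately, the targets removed from a $j$-tube form $2\nu$ strings of that tube. Each string is increasing in our order. Within one $\ell$-tube, the number of strings is at most
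$$2\nu\sum_{j=0}^\ell4^{(d-1)(\ell-j)}\in O(\log n).$$

Let $X_j$ be the number of targets left in a $j$-bead after phase $j$. Then $\operatorname E e^{X_0}\le1+e^{-\nu}e^{e-1}\le2$. Independence of disjoint beads gives, inductively,
$$\operatorname E e^{X_j}\le1+e^{-\nu}\big(\operatorname E e^{X_{j-1}}\big)^\nu\le2 .$$
Remove up to $\lceil\log n\rceil$ further targets from each $\ell$-bead, using $2\lceil\log n\rceil$ more strings per tube. At most $2/n$ targets per bead remain in expectation, hence $O(1)$ in total. Serve these by detours.

Assign the strings of each $\ell$-tube to distinct laps. The expected time is $O(h_\ell^{-2(d-1)}\log n)=O(h_0^{-2(d-1)})$, as required. ∎

#### 4) Two orders: the Two-Sweep Algorithm

Put $m=\lceil(2n)^{1/(2d-1)}\rceil$ and $h=1/m$. For $i=1,2$, tile $\mathcal Q$ by *beads of type $i$*: grid boxes of side $h$ in coordinate $i$ and $h^2$ in the others. They line up into $m^{2d-2}$ tubes in direction $i$. The order $\prec_i$ takes these tubes in turn. In each tube it runs through the even beads and then the odd beads, by increasing coordinate $i$, with ties broken lexicographically.

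The algorithm is as follows.

(i) Form a bipartite multigraph whose vertices are the beads. Each target is an edge between the two beads that contain it.

(ii) While a cycle remains, set aside one of its edges.

(iii) Root each resulting tree, and assign each edge to its endpoint farther from the root.

(iv) In lap $i$, serve the targets assigned to beads of type $i$. Insert the targets set aside by Lemma II.1.

**Theorem III.11** *(Two orders suffice).* For these orders, which depend only on $n$ and $d$,
$$\operatorname E T(P_n;\prec_1,\prec_2)\in\Theta(n^{1-1/(2d-1)}).$$

*Proof.* Each bead receives at most one target. Each lap thus serves two strings per tube, which takes time $O(m^{2d-2})$ in total.

The graph splits over the $m^{2d-2}$ grid boxes of size $h\times h\times h^2\times\dots\times h^2$. Each such box contains $m$ beads of each type. For $\Pi_n$, the numbers of edges between pairs of opposite type in a box are independent Poisson variables of mean $nh^{2d}\le1/(2m)$.

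The expected number of cycles in a box, including those of length two, is therefore at most
$$\sum_{j\ge1}m^{2j}(2m)^{-2j}=\tfrac13 .$$
The detours add $O(m^{2d-2})$ to the expected time. The lower bound is Lemma II.3. ∎

## IV. The DTRP with a priori orders

### A. Model

Targets now arrive as a Poisson process of rate $\lambda$, at independent uniform locations in $\mathcal Q$. The *system time* is the steady-state mean time from the arrival of a target to its service.

We consider only *batch policies*, modeled on the TSP policy of [15]. Such a policy fixes a batch size $n$ and its orders, all of which may depend on $\lambda$. Successive sets of $n$ arrivals form batches. Completed batches are served first come, first served. Each is served by a tour that depends only on its target locations and starts and ends at rest at a fixed depot.

### B. Lower and upper bounds

**Theorem IV.1** *(System time of batch policies).* As $\lambda\to\infty$, the optimal system time among batch policies with one order and a fixed number $k$ of laps is $\Theta(\lambda^{\gamma_k-1})$. With two orders and one lap of each, it is $\Theta(\lambda^{2d-2})$.

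*Proof.* Let $\gamma=\gamma_k$ in the first case and $\gamma=2d-1$ in the second. Let $\sigma$ be the service time of a batch. Theorem III.1 and Lemma II.3 give $\operatorname E\sigma\ge c_kn^{1-1/\gamma}$ for large $n$, with $c_k>0$. Travel from the depot extends this to all $n$.

Stability requires $\lambda\operatorname E\sigma\le n$, so $n\in\Omega(\lambda^\gamma)$. A target waits $(n-1)/(2\lambda)$ on average for its batch to fill. This gives the lower bound.

Conversely, by Theorems III.8 and III.11 we can choose $n\in\Theta(\lambda^\gamma)$ and orders so that $\operatorname E\sigma\le n/(2\lambda)$. Use tours within an additive constant of the best for these orders. Lemma II.1 gives $\operatorname{Var}\sigma\in O(n)$. Kingman's inequality [21] bounds the mean queueing delay of a batch by
$$\frac{n/\lambda^2+\operatorname{Var}\sigma}{2(n/\lambda-\operatorname E\sigma)}\in O(\lambda).$$
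The system time is therefore $O(n/\lambda)=O(\lambda^{\gamma-1})$. ∎

**Remark IV.2.** In the plane, batch policies with one order give $\Theta(\lambda^{2+1/k})$. Two orders recover the rate $\Theta(\lambda^2)$ of [1].

## V. Extension to the Dubins vehicle

A Dubins vehicle moves at unit speed in $\mathbb R^d$ along paths of curvature at most $1/\rho$. Let $\Lambda_k(P,\prec)$ be the analogue of $T_k(P,\prec)$. Constants may now depend on $\rho$. Two states in a bounded region can be joined by at most two planar paths of bounded length, so Lemma II.1 still holds.

**Theorem V.1** *(A priori Dubins tours).* For fixed $d\ge2$, $\rho>0$ and $k$,
$$\inf_\prec\operatorname E\Lambda_k(P_n,\prec)\in
\begin{cases}\Theta\big((n^3\log n)^{(d-1)/(3d-2)}\big),&k=1,\\[2pt]
\Theta\big(n^{1-1/g_k}\big),&k\ge2.\end{cases}$$
With two orders chosen for $n$ and one lap of each, the optimal expected length is $\Theta(n^{1-1/(2d-1)})$.

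*Proof.* *Upper bounds.* Divide each tube into a constant number of subtubes of relative side $\eta$, and let the order take the subtubes in turn. For small $\eta$, the graphs of Lemma III.6 have curvature at most $1/\rho$. The tube constructions for $k\ge2$ and for two orders then apply. For $k=1$, use Lemma III.7 with $m=\lceil(Cn^3\log n)^{1/(3d-2)}\rceil$, which gives expected length $O(m^{d-1})$.

*Lower bounds.* Fix a level $s$ with $s^2\le\rho$. A Dubins path traversed at speed $s$ is feasible for the double integrator, so Lemma II.3 settles the case of two orders. Moreover, every subpath of length at most $\theta s^2$ is $s$-fast.

Cut one cube of side $s^2$ into consecutive cells of volume $N/n$, ignoring a smaller last cell. If the targets of a cell cannot be covered by $k$ fast arcs, some lap travels more than $\theta s^2$ between its first and last targets in that cell. These stretches are disjoint for different cells. If each cell has this property with probability at least $1/2$, the expected length is $\Omega(n/N)$. Lemma III.3 allows $N=An^{1/g_k}$, which settles $k\ge2$.

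For $k=1$, take $N=A'(n/\log^{d-1}n)^{1/(3d-2)}$, with $A'$ a large constant. As in Lemma III.3, it suffices to fix a cell $S$ and a direction $e$, and to show that one adapted arc covers $\Pi_n\cap S$ with probability at most $1/4$.

Put $z(q)=n|\{y\in S:e\cdot y\le e\cdot q\}|$. The $z$-values of the targets form a unit-rate Poisson process on $[0,N]$. Almost surely each target satisfies $e\cdot q=x(z(q))$, where the quantile function $x$ is nondecreasing with total variation at most $\sqrt d$. By the weak-type maximal inequality for the measure $dx$, there is a set $Z\subset[0,N-1]$ of measure at least $N/2$ such that
$$x(z+a)-x(z)\le Ca/N\qquad(z\in Z,\ 0<a\le1).\tag{5}$$

Let $\delta=H/(N\log N)$, with $H$ a large constant. Call three targets with values $z<z+a<z+a'$ a *tight triple* if
$$z\in Z,\qquad \sqrt\delta\le a'\le1,\qquad a\le\delta/a'.$$
Their number $X$ has mean $\frac12|Z|\delta\log(1/\delta)\ge H/5$ for large $n$. A tight triple that overlaps a given one has all its values within distance $2$ of $z$. The Mecke formula therefore gives $\operatorname{Var}X\le C\operatorname E X$, and so $\Pr[X=0]\le C/H$.

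Suppose a tight triple $q_1,q_2,q_3$ lies on an adapted arc. By (2) and (5), $q_2$ is within $C\delta/(a'N)$ of $q_1$ and within $C\delta/N^2$ of the line through $q_1$ and $q_3$. Integrating first over $q_2$, the expected number of such triples is at most
$$CN\int_{\sqrt\delta}^1 n\,\frac{\delta}{a'N}\Big(\frac\delta{N^2}\Big)^{d-1}da'\le\frac{CH^d\,n}{N^{3d-2}\log^{d-1}N}\le\frac{CH^d}{(A')^{3d-2}}$$
for large $n$. A cover requires either $X=0$ or such a triple. Choose $H$ and then $A'$ to make each probability at most $1/8$. ∎

**Remark V.2.** Without order constraints, the two vehicles have the same growth rate. With one a priori order, the double integrator is polynomially faster for $k\le d-2$, and faster by a factor of order $\log^{1/4}n$ for $d=2$, $k=1$. In all other cases with fixed $k$ their rates agree.

## VI. Conclusions

For uniform random targets, we have determined up to constants the cost of following one a priori order for a fixed number of laps, both for the double integrator and for the Dubins vehicle. Repeating an order a fixed number of times always leaves a polynomial loss, while a second order removes it.

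Three questions remain open. The number of laps of one order needed for a constant-factor approximation is determined only up to a factor of $\log\log n$. Our dynamic lower bound covers batch policies only. Finally, we do not know the best exponent attainable by a fixed finite family of orders that does not depend on $n$.

## References

[1] K. Savla, F. Bullo, and E. Frazzoli, "Traveling salesperson problems for a double integrator," *IEEE Trans. Automat. Control*, vol. 54, 2009. arXiv:cs/0609097.

[2] D. Bertsimas, P. Jaillet, and A. Odoni, "A priori optimization," *Oper. Res.*, vol. 38, 1990.

[3] L. K. Platzman and J. J. Bartholdi, "Spacefilling curves and the planar travelling salesman problem," *J. ACM*, vol. 36, 1989.

[4] J. Beardwood, J. Halton, and J. Hammersley, "The shortest path through many points," *Proc. Cambridge Philos. Soc.*, vol. 55, 1959.

[5] C. Kravaris, "Lower bounds for the universal TSP on the plane," arXiv:2412.16448.

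[6] K. Savla, E. Frazzoli, and F. Bullo, "Asymptotic constant-factor approximation algorithm for the traveling salesperson problem for Dubins' vehicle," arXiv:cs/0603010.

[7] A. Adler and S. Karaman, "The stochastic traveling salesman problem and orienteering for kinodynamic vehicles," *IEEE Int. Conf. Robotics and Automation*, 2016.

[8] A. Adler, O. Gal, and S. Karaman, "Agility and target distribution in the dynamic stochastic traveling salesman problem," arXiv:2302.00243.

[9] K. Savla, F. Bullo, and E. Frazzoli, "On traveling salesperson problems for Dubins' vehicle: stochastic and dynamic environments," *IEEE Conf. Decision and Control*, 2005.

[10] J. Le Ny, E. Feron, and E. Frazzoli, "On the Dubins traveling salesman problem," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[11] A. Casteigts, M. Raffinot, M. Raskin, and J. Schoeters, "Vector TSP: A traveling salesperson problem with racetrack-like acceleration constraints," arXiv:2006.03666.

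[12] Y. Azar, A. Broder, A. Karlin, and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, vol. 29, 1999.

[13] R. Pagh and F. F. Rodler, "Cuckoo hashing," *J. Algorithms*, vol. 51, 2004.

[14] A. Kirsch, M. Mitzenmacher, and U. Wieder, "More robust hashing: Cuckoo hashing with a stash," *SIAM J. Comput.*, vol. 39, 2009.

[15] D. Bertsimas and G. van Ryzin, "A stochastic and dynamic vehicle routing problem in the Euclidean plane," *Oper. Res.*, vol. 39, 1991.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[18] E. Arias-Castro, D. Donoho, X. Huo, and C. Tovey, "Connect the dots: how many random points can a regular curve pass through?" *Adv. Appl. Probab.*, vol. 37, 2005.

[19] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

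[20] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: a toy model," *J. Stat. Phys.*, vol. 156, 2014.

[21] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
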